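# Gaussian Data Privacy Under Polynomial Function Recoverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user holds a standard Gaussian vector in $\mathbb R^n$ and must let a querier recover a given polynomial function of it with mean-square error at most $\rho$. Privacy is the querier's minimum mean-square error in estimating the vector itself. For linear functions, Nageswaran found the maximum privacy in terms of singular values. We show that his formula, evaluated at the singular values of the Jacobian, governs every polynomial map, up to factors that depend on the degree alone. Achievability holds even against a querier with a noisy copy of the data, and against such a querier there is a matching converse. In particular, the exact values of $r$ polynomials of degree $d$ lower the estimation error by at most $Cdr$, however large $n$ is. For one polynomial, the worst-case loss has exact order $d^{2/3}$. The main step is a two-sided log-determinant estimate for mutual information, valid at every signal-to-noise ratio and free of both the input and the output dimension.

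## I. Introduction

Consider a user whose data is a standard Gaussian random variable (rv) $X$ in $\mathbb R^n$. A querier asks for $f(X)$, and the user may give any randomized answer within mean-square distance $\rho$ of it. The user wants the answer to leave the minimum mean-square error (MMSE) of $X$ as large as possible. Nageswaran [1] solved this problem for linear $f$. An exact answer to a query of rank $r$ costs $r$ of the $n$ units of privacy, and a tolerance $\rho$ is best spent on hiding the directions with the smallest singular values. His proof diagonalizes $f$, and he left nonlinear functions as an open problem.

This paper treats all polynomial maps $f:\mathbb R^n\to\mathbb R^m$, and has three contributions. First, we show that the linear formula, applied to the Jacobian $Df(X)$, is achievable up to factors depending only on the degree $d$. If the querier may hold side information, it is also a converse (Theorem 1). Second, we show that the mutual information between $X$ and $\sqrt t f(X)$ plus standard Gaussian noise equals
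$$\tfrac12\,\mathbb E\log\det\big(I_n+t\,Df(X)^TDf(X)\big)$$
up to a rescaling of $t$ by a factor bounded in terms of $d$ (Theorem 2). Third, we consider exact answers. Any $r$ polynomials cost at most $Cdr$ units of privacy, and some cost $cd^{2/3}r$. For a single polynomial, the order $d^{2/3}$ is exact (Corollary 6, Theorem 7).

Many released statistics of analog data are polynomials: energies, correlations, higher moments and polynomial features. Even one real number can encode all of $X$ to any accuracy, and polynomials of high degree imitate such encodings. So it is not evident that an exact polynomial statistic has a cost that stays bounded as $n$ grows.

Privacy under recoverability was introduced for finite-valued data in [2], and the scheme of [1] builds on [3]. Other estimation-theoretic formulations appear in [4], [5]. For nonlinear encoders, reconstruction error has been bounded by arguments of Cramér–Rao type [6], [7]. In our setting the van Trees inequality gives the lower bound $\operatorname{tr}(I_n+t\,\mathbb E[Df^TDf])^{-1}$. This averages the Jacobian first, and it vanishes as $t\to\infty$ already for $f(x)=\|x\|^2$. The usual covariance bound on mutual information has the same defect. For $f(x)=x\otimes x$ and $t=1$ it has order $n^2$, while the true order is $n\log n$.

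Yomdin's theory [8] bounds the size of polynomial images through singular values of the Jacobian, with constants that grow with $n$. For worst-case statements this growth cannot be removed [9]. Absolute continuity and regularity of polynomial images, with constants free of $n$ for a fixed number of outputs, are studied in [10], [11]. The waist inequalities of [12], [13] show that a suitable fiber of a map is large, whereas privacy concerns typical fibers. Our proofs borrow Kane's restriction of a polynomial to a random circle [14], an information bound of Haussler and Opper [15], heat kernel comparison on minimal submanifolds [16], and the transport argument of Otto and Villani [17].

Differential privacy [18] gives guarantees without a prior, and for that reason requires a randomized answer. Our guarantees use the Gaussian prior, and they persist when the answer is exact.

Section II describes the model. Section III contains the results and the main proofs, and Section IV is a discussion. Supporting proofs are in the appendices.

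## II. Preliminaries

Let $X\sim\mathcal N(0,I_n)$, and let $f:\mathbb R^n\to\mathbb R^m$ be a nonconstant map whose components are polynomials of degree at most $d$. Logarithms are natural, $h$ is differential entropy, and $C,c>0$ are absolute constants that may change between occurrences.

**Definition 1** ([1]). Given $\rho\ge0$, a *$\rho$-recoverable query response* ($\rho$-QR) is an $\mathbb R^m$-valued rv $Z$, generated by some $P_{Z|X}$, with $\mathbb E\|f(X)-Z\|^2\le\rho$. The *$\rho$-privacy* is
$$\pi(\rho)=\sup_{\rho\text{-QRs }Z}\ \operatorname{mmse}(X|Z).$$

A querier may already know something about $X$. Let $X'\sim\mathcal N(0,I_n)$ be independent of the data and of all responses, and put
$$Y_\sigma=\sqrt{1-\sigma^2}\,X+\sigma X',\qquad 0<\sigma\le1 .$$
Then $\operatorname{mmse}(X|Y_\sigma)=\sigma^2n$, and $\sigma=1$ means no side information.

**Definition 2.** The *leakage* of a rv $V$ at level $\sigma$ is
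$$\ell_V(\sigma)=n-\sigma^{-2}\operatorname{mmse}(X|Y_\sigma,V)\in[0,n].$$
The *robust $\rho$-privacy* is
$$\pi^*(\rho)=n-\inf_{\rho\text{-QRs }Z}\ \sup_{0<\sigma\le1}\ell_Z(\sigma).$$

Taking $\sigma=1$ shows that $\pi(\rho)\ge\pi^*(\rho)$.

Let $\Gamma=Df^TDf$, with eigenvalues $s_1^2(x),\dots,s_n^2(x)$. The *rank* $r\le\min\{m,n\}$ of $f$ is the largest rank of $Df(x)$. It is attained for almost every $x$.

**Definition 3.** The *linearized leakage* is
$$\lambda(\rho)=\sup_{t\ge0}\,[\kappa(t)-t\rho],\qquad\text{where}\quad \kappa(t)=\mathbb E\sum_{i=1}^n\min\{1,\,t s_i^2(X)\}.$$

The function $\lambda$ is nonincreasing, and $\lambda(0)=r$. We also use
$$\Lambda(t)=\tfrac12\,\mathbb E\log\det\big(I_n+t\Gamma(X)\big).$$
Since $t\Lambda'(t)=\frac12\mathbb E\sum_i ts_i^2/(1+ts_i^2)$ is nondecreasing, $\Lambda$ is convex in $\log t$. The same formula gives, for $0<t_1\le t_2$,
$$\tfrac13\,\kappa(t_1/2)\log\frac{t_2}{t_1}\ \le\ \Lambda(t_2)-\Lambda(t_1)\ \le\ \tfrac12\,\kappa(t_2)\log\frac{t_2}{t_1}.\tag{1}$$

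The model is closed under conditioning on side information. Given $Y_\sigma=y$, we have $X=\sqrt{1-\sigma^2}\,y+\sigma\tilde X$ with $\tilde X\sim\mathcal N(0,I_n)$. Thus $f(X)=f_y(\tilde X)$ for a polynomial map $f_y$ of the same degree, and
$$\mathbb E\,\Lambda_{f_{Y_\sigma}}(t)=\Lambda(\sigma^2t),\qquad \mathbb E\,\kappa_{f_{Y_\sigma}}(t)=\kappa(\sigma^2t).\tag{2}$$

Finally, $N\sim\mathcal N(0,I_m)$ denotes independent noise, and $V_t=\sqrt t\,f(X)+N$.

## III. $\rho$-Privacy

Theorem 1 characterizes robust $\rho$-privacy up to factors that depend only on $d$. Its lower bound holds a fortiori for $\pi(\rho)$.

**Theorem 1.** *For all $n$, $m$, $d$, $f$ and $\rho\ge0$,*
$$n-Cd\,\lambda\big(C^{-d}\rho\big)\ \le\ \pi^*(\rho)\ \le\ n-\tfrac12\,\lambda\big(C^{d}\rho\big).$$

*Remarks:*

(i) If $f(x)=Ax$, the supremum defining $\lambda$ is attained at $t=0$ or at some $t=s_i^{-2}$, and $n-\lambda(\rho)$ is exactly the formula for $\pi(\rho)$ in [1, Theorem 1]. The optimal response there consists of parallel Gaussian channels. One with signal-to-noise ratio $\gamma$ contributes $\gamma\sigma^2/(1+\gamma\sigma^2)$ to the leakage, which is largest at $\sigma=1$. Hence $\pi^*=\pi=n-\lambda$ for linear $f$.

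(ii) The converse needs side information. For $f(x)=(x_1^2,\dots,x_n^2)$, symmetry gives $\pi(0)=n$, although $f(X)$ reveals everything except signs and $\lambda(0)=n$.

(iii) Apart from the two extreme cases $Z=f(X)$ and $Z=\mathbb Ef(X)$, our response is $Z=\mathbb E[f(X)|V_t]$. The user adds white noise and then denoises. Denoising takes the place of the attenuation in [1].

Both halves of Theorem 1 rest on the following estimate. Put
$$b=40d^2,\qquad K_0=e^{-2}/b,\qquad K_1=150\,d^2\,122^{\,d-1},\qquad K=K_1^2/K_0 ,$$
and note that $K\le C^d$ and $L:=\log(K/K_0)\le Cd$.

**Theorem 2.** *For all $t>0$,*
$$\Lambda(t/b)\ \le\ I(X;V_t)\ \le\ \Lambda(Kt).$$

We need three lemmas, proved in Appendices A, B and C. The first converts information about $Y_\sigma$ into leakage and into transport cost.

**Lemma 3.** *For a rv $V$ generated from $X$, let $Q_V=\int_0^1I(V;Y_\sigma)\,d\sigma$. Then:*

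*(i) $I(V;Y_\sigma)=\int_\sigma^1\ell_V(\tau)\,d\tau/\tau$, and so $Q_V=\int_0^1\ell_V(\tau)\,d\tau$;*

*(ii) $\ell_V(\sigma)\le3Q_V/\sigma$;*

*(iii) there is $W\sim\mathcal N(0,I_n)$, independent of $V$, with $\mathbb E\|X-W\|^2\le30\,Q_V$.*

**Lemma 4.** *For every $\rho$-QR $Z$ and $t>0$,*
$$I\big(Z;\sqrt t\,Z+N\big)\ \ge\ \Lambda(t/b)-t\rho/8 .$$

**Lemma 5.** *Let $W$ be an $\mathbb R^n$-valued rv, jointly distributed with $(X,V_t)$ and independent of $V_t$. Then*
$$I(X;V_t)\ \le\ \Lambda(K_1t)+\tfrac1{60}\,\mathbb E\|X-W\|^2 .$$

Lemma 5 bounds the information in excess of $\Lambda$ by a transport cost. Lemmas 3 and 4 bound that cost by the excess information. The coefficient $1/60$ is small enough for the two bounds to be combined.

*Proof of Theorem 2:* The lower bound is Lemma 4 with $Z=f(X)$. Applying it to $f_y$ and using (2) gives $I(X;V_t|Y_\sigma)\ge\Lambda(\sigma^2t/b)$. Since $Y_\sigma$ and $V_t$ are independent given $X$,
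$$I(V_t;Y_\sigma)=I(X;V_t)-I(X;V_t|Y_\sigma)\le I(X;V_t)-\Lambda(\sigma^2t/b).$$
Integrate over $\sigma$. Convexity of $\Lambda$ in $\log t$ and $\int_0^1\log\sigma^2\,d\sigma=-2$ give
$$Q_{V_t}\le I(X;V_t)-\Lambda(K_0t).\tag{3}$$
Now use the rv $W$ of Lemma 3(iii) in Lemma 5:
$$I(X;V_t)\le\Lambda(K_1t)+\tfrac12\big[I(X;V_t)-\Lambda(K_0t)\big].$$
The mutual information is finite, because $f(X)$ has finite variance. Hence
$$I(X;V_t)\le2\Lambda(K_1t)-\Lambda(K_0t)\le\Lambda(Kt),$$
where the last step uses convexity and $K_1^2=K_0K$. ∎

*Proof of Theorem 1:* We begin with the converse. Let $Z$ be a $\rho$-QR, let $\ell^*=\sup_\sigma\ell_Z(\sigma)$, and fix $t>0$. With independent standard noises $N_1,N_2$, put
$$U_1=\sqrt{2t}\,f(X)+N_1,\qquad U_2=\sqrt{2t}\,\big(Z-f(X)\big)+N_2,\qquad U=\frac{U_1+U_2}{\sqrt2}.$$
Thus $U$ is $\sqrt t\,Z$ plus standard noise. As $U_1,U_2$ are independent given $(X,Z,Y_\sigma)$,
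$$I(U;Z|Y_\sigma)\le I(U_1;X|Y_\sigma)+h(U_2)-h(N_2)\le\Lambda(2K\sigma^2t)+t\rho .$$
The second step uses Theorem 2 with (2), and the Gaussian maximum entropy bound. By Lemma 3(i), data processing and Lemma 4,
$$\begin{aligned}\ell^*\log\frac1\sigma\ \ge\ I(Z;Y_\sigma)\ \ge\ I(U;Y_\sigma)&=I(U;Z)-I(U;Z|Y_\sigma)\\&\ge\Lambda(t/b)-\Lambda(2K\sigma^2t)-\tfrac98t\rho .\end{aligned}$$
Put $R=2bK$ and choose $\sigma=R^{-2}$. The two arguments of $\Lambda$ then have ratio $R^3$. From (1) and $\log R\ge9/8$ we get
$$2\ell^*\ge\kappa(K\sigma^2t)-t\rho .$$
The supremum over $t$ gives $2\ell^*\ge\lambda(R^4\rho/K)\ge\lambda(C^d\rho)$, which is the converse.

We turn to achievability. Lemma 3(ii), (3), Theorem 2 and (1) give
$$\ell_{V_t}(1)\le3\big[\Lambda(Kt)-\Lambda(K_0t)\big]\le\tfrac32L\,\kappa(Kt).$$
The leakage at level $\sigma$ is the average, over $y$, of the leakage at level $1$ for the map $f_y$. So by (2),
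$$\ell_{V_t}(\sigma)\le\tfrac32L\,\kappa(K\sigma^2t)\le\tfrac32L\,\kappa(Kt),\qquad0<\sigma\le1.\tag{4}$$
Let $Z=\mathbb E[f(X)|V_t]$. It is a function of $V_t$, so its leakage also obeys (4). The derivative of $I(X;V_t)$ in $t$ is $\frac12\operatorname{mmse}(f(X)|V_t)$, which is nonincreasing [19]. Therefore
$$\mathbb E\|f(X)-Z\|^2\le\frac4t\big[I(X;V_t)-I(X;V_{t/2})\big]\le\frac4t\big[\Lambda(Kt)-\Lambda(K_0t)\big]\le\frac{2L\,\kappa(Kt)}t.\tag{5}$$
The last expression is continuous in $t$. It tends to $\rho_0=2LK\,\mathbb E\operatorname{tr}\Gamma(X)$ as $t\to0$, and to $0$ as $t\to\infty$. There are three cases.

- If $0<\rho<\rho_0$, choose $t$ so that the right side of (5) equals $\rho$. Then $Z$ is a $\rho$-QR, and $\lambda(\rho/(4LK))\ge\kappa(Kt)-t\rho/(4L)=\frac12\kappa(Kt)$. By (4), the leakage is at most $3L\,\lambda(\rho/(4LK))\le Cd\,\lambda(C^{-d}\rho)$.

- If $\rho\ge\rho_0$, take $Z=\mathbb Ef(X)$. It leaks nothing. It is a $\rho$-QR because $\mathbb E\|f(X)-\mathbb Ef(X)\|^2\le\mathbb E\operatorname{tr}\Gamma(X)$ by the Gaussian Poincaré inequality.

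- If $\rho=0$, then $Z=f(X)$. For bounded continuous $g$, the error of the estimator $g(Y_\sigma,V_t/\sqrt t)$ tends to that of $g(Y_\sigma,Z)$ as $t\to\infty$. Such $g$ are dense in $L^2$, so $\operatorname{mmse}(X|Y_\sigma,Z)\ge\limsup_t\operatorname{mmse}(X|Y_\sigma,V_t)$. By (4), $\ell_Z(\sigma)\le\frac32Lr\le Cd\,\lambda(0)$.

This completes the proof. ∎

The rest of this section concerns exact answers. The first result includes data with an arbitrary covariance.

**Corollary 6.** *Let $f$ have degree at most $d$ and rank $r$.*

*(i) $\operatorname{mmse}(X|f(X))\ge n-Cdr$.*

*(ii) There is $W\sim\mathcal N(0,I_n)$, independent of $f(X)$, with $\mathbb E\|X-W\|^2\le Cdr$.*

*(iii) If instead $X\sim\mathcal N(0,\Sigma)$, and $\Sigma$ has eigenvalues $\nu_1\ge\dots\ge\nu_n$, then $\operatorname{mmse}(X|f(X))\ge\sum_{i>Cdr}\nu_i$.*

*Proof:* Part (i) is Theorem 1 at $\rho=0$. That theorem also gives $Q_{f(X)}\le Cdr$ through Lemma 3(i), so (ii) follows from Lemma 3(iii). For (iii), write $X=\Sigma^{1/2}X_0$ with $X_0$ standard, and let $M$ be the covariance of $\mathbb E[X_0|f(X)]$. Then $0\preceq M\preceq I_n$, and $\operatorname{tr}M\le Cdr$ by (i), where we may take $C$ to be an integer. The MMSE equals $\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma M)$, and $\operatorname{tr}(\Sigma M)\le\sum_{i\le Cdr}\nu_i$. ∎

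By (iii), no decoder recovers Gaussian data from $r$ polynomial features better than it can from the top $Cdr$ principal components. The dependence on $r$ is optimal, as linear maps show. The next result, proved in Appendix D, addresses the dependence on $d$.

**Theorem 7.** *(i) For all $d,r\ge1$, there are $n$ and $f:\mathbb R^n\to\mathbb R^r$ of degree at most $d$ with $\pi(0)\le n-c\,d^{2/3}r$.*

*(ii) If $m=1$, then $\pi(0)\ge\pi^*(0)\ge n-Cd^{2/3}$.*

## IV. Discussion

The form of Theorem 1 can be understood as follows. Near a point $x$, the map $f$ looks like the matrix $Df(x)$, and noise at level $t$ hides the directions with $ts_i^2(x)<1$. So about $\kappa(t)$ directions are exposed locally. A general smooth map can reveal far more, because it can send different regions of $\mathbb R^n$ to different sets, so that the answer also identifies the region. Theorem 2 says that for a polynomial this global effect is worth only $O(d)$ nats per exposed direction.

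Our characterization is not exact, and we have not optimized the constants. For several exact queries, the worst-case leakage per query lies between $cd^{2/3}$ and $Cd$. We expect $d^{2/3}$ to be the true order, but have proved this only for one query.

Several polynomial queries fixed in advance form a single polynomial map, so they are covered by Theorem 1. Queries chosen adaptively from earlier exact answers are not covered, and it is open whether Corollary 6 holds for them. Extending the results to non-Gaussian data is also open, since our proofs use Gaussian rotation invariance in several places.

## Appendix A. Proof of Lemma 3

(i) The channel from $X$ to $Y_\tau$ has signal-to-noise ratio $\tau^{-2}-1$, and $I(V;Y_\sigma)=I(X;Y_\sigma)-I(X;Y_\sigma|V)$. Apply the I-MMSE formula [19] to both terms. The two MMSEs differ by $\tau^2\ell_V(\tau)$, so
$$I(V;Y_\sigma)=\tfrac12\int_\sigma^1\tau^2\ell_V(\tau)\cdot2\tau^{-3}\,d\tau .$$
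The formula for $Q_V$ follows by Fubini's theorem.

(ii) Let $\tau<\sigma$ and $p=\tau^2/\sigma^2$. Put $\tilde Y=X+\tau(1-p)^{-1/2}X''$, with fresh standard noise $X''$. Signal-to-noise ratios add, so observing $(Y_\sigma,\tilde Y)$ is equivalent to observing $Y_\tau$. The estimator $p\,\mathbb E[X|Y_\sigma,V]+(1-p)\tilde Y$ has error
$$p^2\sigma^2\big(n-\ell_V(\sigma)\big)+(1-p)\tau^2n=\tau^2\big(n-p\,\ell_V(\sigma)\big).$$
Thus $\ell_V(\tau)\ge(\tau/\sigma)^2\ell_V(\sigma)$. Integrating over $0<\tau<\sigma$ gives $Q_V\ge\sigma\ell_V(\sigma)/3$.

(iii) Let $X_\theta=X\cos\theta+X'\sin\theta$, with derivative $\dot X_\theta$. Since $X=X_\theta\cos\theta-\dot X_\theta\sin\theta$,
$$\ell_V(\sin\theta)=\mathbb E\big\|\mathbb E[\dot X_\theta|X_\theta,V]\big\|^2,\qquad 0<\theta\le\pi/2 .$$
Given $V=v$, the laws of $X_\theta$ join $P_{X|V=v}$ to $\mathcal N(0,I_n)$. They solve the continuity equation with velocity $\mathbb E[\dot X_\theta|X_\theta,V=v]$. The quadratic Wasserstein distance $\mathcal W_2$ between the endpoints is at most the integral of the $L^2$ norm of the velocity [20, Theorem 8.3.1]. By Minkowski's inequality, part (ii) and $\sin\theta\ge2\theta/\pi$,
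$$\Big(\mathbb E\,\mathcal W_2^2\big(P_{X|V},\mathcal N(0,I_n)\big)\Big)^{1/2}\le\int_0^{\pi/2}\sqrt{\frac{3Q_V}{\sin\theta}}\,d\theta\le\pi\sqrt{3Q_V}.$$
Choose optimal couplings measurably in $v$ [21, Corollary 5.22]. The resulting $W$ is standard Gaussian given $V$, hence independent of $V$. Finally, $3\pi^2<30$. ∎

## Appendix B. Proof of Lemma 4

We first bound the Gaussian-weighted area of a real polynomial graph.

**Lemma 8.** *Let $a=1/(5d^2)$. Every polynomial map $g:\mathbb R^n\to\mathbb R^m$ of degree at most $d$ satisfies*
$$\mathbb E\Big[e^{-\|g(X)\|^2/2}\det\big(I_n+a\,Dg(X)^TDg(X)\big)^{1/2}\Big]\le1 .$$

*Proof:* We claim that for a polynomial map $p:\mathbb R^n\to\mathbb R^j$ of degree at most $d$ and a Borel function $\phi\ge0$,
$$\mathbb E\Big[\phi(p(X))\det\big(Dp(X)Dp(X)^T\big)^{1/2}\Big]\le d^j(2\pi)^{-j/2}\int\phi .\tag{6}$$
For $j=1$, this is the argument of [14]. Let $H$ be an $n\times(j+1)$ standard Gaussian matrix, and put $P(u)=p(Hu)$ on the unit sphere $S^j$. By Bézout's theorem, the system $P(u)=y$, $\|u\|^2=1$ has at most $2d^j$ nondegenerate solutions. The area formula gives
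$$\int_{S^j}\phi(P)\,|\det DP|\le2d^j\int\phi .$$
For fixed $u$, the vector $Hu$ is distributed as $X$ and is independent of the restriction of $H$ to $u^\perp$. So the mean of the integral over $S^j$ is $|S^j|\beta_j$ times the left side of (6), where $\beta_j$ is the mean absolute determinant of a $j\times j$ standard Gaussian matrix. The identity $|S^j|\beta_j=2(2\pi)^{j/2}$ proves (6).

Now let $1\le j\le\min\{m,n\}$, and let $B$ be a $j\times m$ standard Gaussian matrix. Apply (6) to $p=Bg$ with $\phi(y)=e^{-\|y\|^2/(2j+2)}$. The right side becomes $d^j(j+1)^{j/2}$.

Fix $x$, and write $M=Dg(x)$ and $\omega=1+\|g(x)\|^2/(j+1)$. The weight $\phi(Bg(x))$ has mean $\omega^{-j/2}$. It tilts the rows of $B$ to independent Gaussians with covariance $S=(I_m+g(x)g(x)^T/(j+1))^{-1}$, whose eigenvalues are $\omega^{-1},1,\dots,1$. Let $e_j$ denote the $j$th elementary symmetric function of the eigenvalues. Under the tilted law,
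$$\mathbb E\det(BMM^TB^T)=j!\,e_j(M^TSM)\ge j!\,\omega^{-1}e_j(M^TM),$$
because $\wedge^jS\succeq\omega^{-1}I$.

A centered Gaussian vector $\xi$ satisfies $\mathbb E\|\xi\|\ge(\frac2\pi\mathbb E\|\xi\|^2)^{1/2}$. The quantity $\det(BMM^TB^T)^{1/2}$ is the Euclidean norm of a multilinear function of the rows of $B$, so we may apply this inequality one row at a time. Returning to the untilted law, we obtain
$$\mathbb E_B\Big[\phi(Bg(x))\det(BMM^TB^T)^{1/2}\Big]\ge\omega^{-(j+1)/2}\,(2/\pi)^{j/2}\sqrt{j!\,e_j(M^TM)} .$$
Since $\omega^{-(j+1)/2}\ge e^{-\|g(x)\|^2/2}$ and $(j+1)^j\le e^jj!$, it follows that
$$\mathbb E\Big[e^{-\|g(X)\|^2/2}\sqrt{e_j(Dg^TDg)}\Big]\le(\pi e\,d^2/2)^{j/2}.$$
Also $\det(I_n+aDg^TDg)^{1/2}\le\sum_{j\ge0}a^{j/2}\sqrt{e_j(Dg^TDg)}$. Hence the expectation in the lemma is at most the absolute constant $\sum_{j\ge0}(\pi e/10)^{j/2}$.

Replacing $g$ by $k$ copies of itself, on disjoint sets of variables, keeps the degree and raises the expectation to the power $k$. Letting $k\to\infty$ shows that the expectation is at most $1$. ∎

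*Proof of Lemma 4:* The first step follows [15]. Let $U=\sqrt tZ+N$, and let $Z'$ be an independent copy of $Z$. Apply the Donsker–Varadhan inequality to $P_{Z|U}$ with the test function $z\mapsto-\|U-\sqrt tz\|^2/4$, and then Jensen's inequality in $N$:
$$I(Z;U)\ge-\mathbb E\log\mathbb E_{Z'}\,e^{(\|N\|^2-\|N+\sqrt t(Z-Z')\|^2)/4}\ge-\mathbb E\log\mathbb E_{Z'}\,e^{-t\|Z-Z'\|^2/8}.$$
As $\|Z-Z'\|^2\ge\frac12\|f(X)-Z'\|^2-\|f(X)-Z\|^2$, we get
$$I(Z;U)\ge-\mathbb E\log\psi(X)-t\rho/8,\qquad\text{where }\psi(x)=\mathbb E\,e^{-t\|f(x)-Z'\|^2/16}.$$
Apply Lemma 8 to $g=\sqrt{t/8}\,(f-z')$ and average over $z'$. This gives $\mathbb E[\psi(X)\det(I_n+t\Gamma(X)/b)^{1/2}]\le1$. By Jensen's inequality, $-\mathbb E\log\psi(X)\ge\Lambda(t/b)$. ∎

## Appendix C. Proof of Lemma 5

Let $\zeta=(\xi_1+i\xi_2)/\sqrt2$, where $\xi_1,\xi_2$ are fresh independent $\mathcal N(0,I_n)$ vectors. Its density on $\mathbb C^n$ is $\pi^{-n}e^{-\|z\|^2}$. For complex graphs there is an area bound in the direction opposite to Lemma 8. It is a weighted form of the classical monotonicity of area for complex varieties, and we prove it by heat kernel comparison as in [16].

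**Lemma 9.** *Let $F:\mathbb C^n\to\mathbb C^m$ be a polynomial map with $F(0)=0$, and let $G=I_n+DF^*DF$. For $\gamma>0$, $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R^m$, put*
$$u(z)=\tfrac12\log\det\big(I_n+\gamma\,DF(z)^*DF(z)\big)+\operatorname{Re}\big(\alpha^Tz+\beta^TF(z)\big).$$
*Then*
$$\mathbb E\Big[e^{-u(\zeta)-\|F(\zeta)\|^2}\det G(\zeta)\Big]\ge e^{-\mathbb Eu(\zeta)}.$$

*Proof:* Write $\mathcal H\psi=(\partial_{\bar z_j}\partial_{z_k}\psi)_{j,k}$. By the Cauchy–Binet formula, the determinant in $u$ is a sum of squared moduli of polynomials. So $u$ is plurisubharmonic, that is, $\mathcal Hu\succeq0$. For $0\le\tau\le1$, let $u_\tau(z)=\mathbb Eu(z+\sqrt{1-\tau}\,\zeta)$. Then $\mathcal Hu_\tau\succeq0$ and $\partial_\tau u_\tau=-\operatorname{tr}\mathcal Hu_\tau$.

Let $\Phi(z)=(z,F(z))$, so that $G=D\Phi^*D\Phi$. The operator $\mathcal L\psi=\operatorname{tr}(G^{-1}\mathcal H\psi)$ is a quarter of the Laplace–Beltrami operator of the graph of $F$. It is symmetric with respect to the volume element $\det G\,dz$. The function $q=\|\Phi\|^2$ satisfies $\mathcal Lq=n$. For $k_\tau=(\pi\tau)^{-n}e^{-q/\tau}$ we therefore have
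$$\mathcal Lk_\tau=k_\tau\Big(-\frac n\tau+\frac{\Phi^*D\Phi\,G^{-1}D\Phi^*\,\Phi}{\tau^2}\Big)\le k_\tau\Big(-\frac n\tau+\frac q{\tau^2}\Big)=\partial_\tau k_\tau ,$$
since $D\Phi\,G^{-1}D\Phi^*$ is an orthogonal projection. For $\psi_\tau=e^{-u_\tau}$, the bound $G^{-1}\preceq I_n$ gives
$$\mathcal L\psi_\tau\ge-\psi_\tau\,\mathcal Lu_\tau\ge-\psi_\tau\operatorname{tr}\mathcal Hu_\tau=-\partial_\tau\psi_\tau .$$
Hence $A(\tau)=\int\psi_\tau k_\tau\det G\,dz$ satisfies
$$A'(\tau)\ge\int(\psi_\tau\,\mathcal Lk_\tau-k_\tau\,\mathcal L\psi_\tau)\det G\,dz=0 .$$

To justify these operations, note that the second term of $u$ is harmonic and is unchanged by the averaging. The first term stays nonnegative, with derivatives of polynomial growth. So all integrands are bounded by a polynomial times $e^{O(\sqrt q)-q/\tau}$, locally uniformly in $\tau>0$.

Finally, substitute $z=\sqrt\tau\,w$. By Fatou's lemma,
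$$\liminf_{\tau\to0}A(\tau)\ge e^{-u_0(0)}\det G(0)\int\pi^{-n}e^{-w^*G(0)w}\,dw=e^{-\mathbb Eu(\zeta)} .$$
Since $A(1)$ is the expectation in the lemma, the proof is complete. ∎

*Proof of Lemma 5:* Replacing $f$ by $\sqrt tf$, assume $t=1$, and write $V=V_1$. We may assume $\mathbb E\|X-W\|^2<\infty$. Extend $f$ to $\mathbb C^n$, with $\Gamma=Df^*Df$. Put $s=30$ and $a=1/(5d^2)$. For $w\in\mathbb R^n$ and $v\in\mathbb R^m$, define
$$q(v|w)=(2\pi)^{-m/2}\,\mathbb E\Big[e^{-\|v-f(z)\|^2/2}\det\big(I_n+as\,\Gamma(z)\big)^{1/2}\Big],\qquad z=w+\sqrt{2s}\,\zeta .$$

*Step 1: $q(\cdot|w)$ has total mass at most $1$.* Let $g(\xi_1,\xi_2)=\operatorname{Im}f(z)$, a real polynomial map on $\mathbb R^{2n}$ of degree at most $d$. Then
$$\int q(v|w)\,dv=\mathbb E\Big[e^{-\|g\|^2/2}\det\big(I_n+as\,\Gamma(z)\big)^{1/2}\Big].$$
By the Cauchy–Riemann equations, $Dg\,Dg^T=s\operatorname{Re}(Df\,Df^*)$. The real part of a Hermitian matrix is the average of the matrix and its conjugate. So concavity of $\log\det$ gives $\det(I_n+as\Gamma)\le\det(I_m+a\,Dg\,Dg^T)$, and Lemma 8 applies.

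*Step 2: a pointwise lower bound.* Fix $x\in\mathbb R^n$ and $\eta\in\mathbb R^m$, and take $v=f(x)+\eta$. Move the center of $z$ from $w$ to $x$. This multiplies the integrand by $e^{2\operatorname{Re}(\delta^T\zeta)-\|\delta\|^2}$, where $\delta=(w-x)/\sqrt{2s}$. With $z=x+\sqrt{2s}\,\zeta$, put $F(\zeta)=(f(z)-f(x))/\sqrt2$. Then $DF^*DF=s\Gamma(z)$ and
$$\tfrac12\|v-f(z)\|^2=\tfrac12\|\eta\|^2-\sqrt2\operatorname{Re}(\eta^TF)+\|F\|^2 .$$
Since $(1+y)^2\le(1+ay)(1+y/a)$ for $y\ge0$,
$$\det(I_n+as\Gamma)^{1/2}\ge\det(I_n+s\Gamma)\,\det(I_n+s\Gamma/a)^{-1/2}.$$
Apply Lemma 9 with $\gamma=1/a$, $\alpha=-2\delta$ and $\beta=-\sqrt2\,\eta$. Because $\mathbb E\zeta=0$ and $\mathbb EF(\zeta)=F(0)=0$, we obtain
$$-\log q\big(f(x)+\eta\,\big|\,w\big)\le\frac m2\log2\pi+\frac{\|\eta\|^2}2+\frac{\|w-x\|^2}{2s}+J(x),\tag{7}$$
where $J(x)=\frac12\mathbb E\log\det\big(I_n+\frac sa\Gamma(x+\sqrt{2s}\,\zeta)\big)$.

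*Step 3: return to real arguments.* Let $\omega=\zeta/\sqrt2$, and put $z(\tau)=\tau^{-1}\omega+\tau\bar\omega$ for $\tau\in\mathbb C\setminus\{0\}$. The law of $z(\tau)$ depends only on $|\tau|$. For $|\tau|=1$ it is the law of $X$. For $|\tau|=\varrho:=\sqrt{1+s}-\sqrt s$ it is the law of $\sqrt{1+s}\,\xi_1+i\sqrt s\,\xi_2$, which is also that of $X+\sqrt{2s}\,\zeta$.

The matrix $B(\tau)=\tau^{d-1}Df(z(\tau))$ is a polynomial in $\tau$. Hence $\log\det(I_n+\gamma B^*B)$ is subharmonic in $\tau$ for every $\gamma>0$. Its mean on $|\tau|=\varrho$ is therefore at most its mean on $|\tau|=1$. Take $\gamma=(s/a)\varrho^{-2(d-1)}$, which is at most $K_1$ since $\varrho^{-2}<122$. Averaging over $\omega$ gives
$$\mathbb EJ(X)\le\Lambda(K_1).\tag{8}$$

*Step 4: conclusion.* By Step 1, $h(V)\le\mathbb E[-\log q(V|w)]$ for every $w$. Since $W$ is independent of $V$, also $h(V)\le\mathbb E[-\log q(V|W)]$. Insert (7) with $(x,\eta,w)=(X,N,W)$ and use (8):
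$$I(X;V)=h(V)-h(N)\le\tfrac1{60}\,\mathbb E\|X-W\|^2+\Lambda(K_1).\qquad∎$$

## Appendix D. Proof of Theorem 7

*(i)* Copies on disjoint sets of variables reduce the claim to $r=1$, and a linear function handles bounded $d$. So it suffices to construct, for all large $\tau$, a polynomial of degree $O(\tau^3)$ whose value leaks at least $c\tau^2$.

Let $\eta=1/100$ and $n=\lfloor\eta/\mathbb P(X_1>\tau)\rfloor$, so that $\log n\le\tau^2$ for large $\tau$. Put
$$B=[-3\tau,\tau],\qquad J=[\tau+\eta/\tau,\ \tau+1/(\eta\tau)].$$
Let $T$ be the Chebyshev polynomial of degree $\lceil\tau\rceil$, and let $u(x)=T((x+\tau)/(2\tau))$. Then $u(B)\subset[-1,1]$. Also $u(\tau+y/\tau)\to\cosh\sqrt y$ as $\tau\to\infty$, uniformly for bounded $y\ge0$. Hence, for large $\tau$, $u(J)$ lies in a fixed compact interval $J'\subset(1,\infty)$.

By the Weierstrass theorem, some fixed polynomial $p$ maps $[-1,1]$ into $[0,\frac14]$ and $J'$ into $[\frac34,1]$. With $l=\lceil24\tau^2\rceil$, define
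$$\chi=\sum_{k>l/2}\binom lk\,p(u)^k\big(1-p(u)\big)^{l-k},\qquad f(x)=\sum_{i=1}^n i\,\chi(x_i).$$
The degree of $f$ is $O(\tau^3)$. By Hoeffding's inequality, $\chi$ is within $e^{-l/8}\le n^{-3}$ of $0$ on $B$, and of $1$ on $J$.

Let $g(z)$ be the $i$th unit vector if $|z-i|<\frac12$ for some $1\le i\le n$, and $0$ otherwise. If all coordinates of $X$ lie in $B$, then $g(f(X))=0$. If one lies in $J$ and the others in $B$, then $g(f(X))^TX\ge\tau$.

Given $X_1>\tau$, the rv $\tau(X_1-\tau)$ tends in law to a unit exponential. So the probability of the second event tends to $\eta e^{-\eta}(e^{-\eta}-e^{-1/\eta})>0.9\eta$. If neither event occurs, then two coordinates exceed $\tau$ or one lies outside $B\cup J$. For large $\tau$, this has probability at most $3\eta^2$. Consequently,
$$\mathbb E\big[g(f(X))^TX\big]\ge0.9\,\eta\tau-9\eta^2\tau-n\,\mathbb E\big[|X_1|\,\mathbb 1(|X_1|>3\tau)\big]\ge\eta\tau/2 .$$
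As $\|g\|\le1$, the Cauchy–Schwarz inequality gives $n-\pi(0)=\mathbb E\|\mathbb E[X|f(X)]\|^2\ge\eta^2\tau^2/4$.

*(ii)* Let $Z=f(X)$. By conditioning on $Y_\sigma$, it suffices to show $\ell_Z(1)\le Cd^{2/3}$. Inequality (6) with $j=1$ shows that $Z$ has a density $p$. Put
$$w=-\log\big(p(Z)\,\|\nabla f(X)\|\big),$$
so that $h(Z)=\mathbb Ew+\mathbb E\log\|\nabla f(X)\|$. Taking $\phi=p$ in (6) gives $\mathbb Ee^{-w}\le d$, and hence $\mathbb Ew\ge-\log d$. The same bound for the maps $f_y$ gives $h(Z|Y_\sigma)\ge\mathbb E\log\|\nabla f(X)\|+\log(\sigma/d)$. By Lemma 3(ii),
$$\ell_Z(1)\le3Q_Z\le3(\mathbb Ew+1+\log d).$$
It remains to prove $\mathbb Ew\le Cd^{2/3}$.

*Step 1: the size of the gradient changes slowly.* With $X_\theta$ as in Appendix A and $0<\theta\le1$, let
$$S=\sup_{0\le\phi\le\theta}\log\frac{\|\nabla f(X_\phi)\|}{\|\nabla f(X)\|}.$$
We claim that
$$\mathbb P(S>v)\le13\,d\theta/v,\qquad v>0.\tag{9}$$
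By rotation invariance, we may fix $(X,X')$ and start the arc at a uniformly random angle $\phi_0$. By the Fejér–Riesz theorem, $\|\nabla f(X_\phi)\|=|P(e^{i\phi})|$ for a polynomial $P$ of degree less than $2d$ with no zeros in the open unit disc. Each zero contributes less than $\frac12$ to $\operatorname{Re}(zP'/P)$ there. So $H=d-zP'/P$ has positive real part in the disc, and $H(0)=d$. It follows that
$$\Delta(\phi)=\log|P(e^{-\theta+i\phi})|+d\theta-\log|P(e^{i\phi})|$$
is nonnegative. Its mean is $d\theta$, by Jensen's formula. Moreover,
$$S\le\Delta(\phi_0)+\int_{\phi_0}^{\phi_0+\theta}|H(e^{-\theta+i\phi})|\,d\phi\le\Delta(\phi_0)+e\,\theta\,|H(e^{-\theta+i\phi_0})| .$$
The last step uses the Schwarz–Pick bound $|H'|\le2|H|/(1-|z|^2)$, which gives $|\partial_\phi\log|H||\le1/\theta$ on this circle. For $y>0$, the positive harmonic function $\operatorname{Re}(H/(H+y))$ is at least $\frac12$ where $|H|\ge y$. Hence $|H(e^{-\theta+i\phi_0})|\ge y$ with probability at most $2d/y$. Together with Markov's inequality for $\Delta$, this proves (9), since $2+4e<13$.

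*Step 2: a partition that is stable under noise.* Let $u\ge d\theta$, and let $\alpha,\beta$ be independent and uniform on $[0,1]$. Define
$$j(x)=\big\lceil u^{-1}\log\|\nabla f(x)\|+\alpha\big\rceil,\qquad\delta(x)=e^{u(j(x)+2)},\qquad T(x)=\big(j(x),\ \lfloor f(x)/\delta(x)+\beta\rfloor\big).$$
Then $e^{2u}\le\delta/\|\nabla f\|\le e^{4u}$. Put $\varepsilon=d\theta/u\le1$. The pair $(X,X_\theta)$ is exchangeable, so (9) gives
$$\mathbb P\big(j(X)\ne j(X_\theta)\big)\le\int_0^1\min\{1,26\varepsilon/v\}\,dv\le C\varepsilon^{5/6}.$$
Also $\mathbb P(S>u)\le13\varepsilon$. When $S\le u$,
$$\frac{|f(X_\theta)-f(X)|}{\delta(X)}\le e^{-u}\int_0^\theta|G_\phi|\,d\phi,\qquad G_\phi=\frac{\nabla f(X_\phi)^T\dot X_\phi}{\|\nabla f(X_\phi)\|}\sim\mathcal N(0,1).$$
Averaging over $\beta$ yields
$$\mathbb P\big(T(X)\ne T(X_\theta)\big)\le C\varepsilon^{5/6}+e^{-u}.\tag{10}$$
Fix values of $\alpha,\beta$ for which (10) holds.

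*Step 3: small cells are not stable.* Gaussian hypercontractivity implies that a set $A$ of Gaussian measure $\mu$ satisfies
$$\mathbb P(X\in A,\ X_\theta\in A)\le\mu^{2/(1+\cos\theta)}\le\mu^{1+\theta^2/4};$$
see [22, Chapters 9 and 11]. Call a level set of $T$ *light* if its measure is at most $e^{-u}$. Then $X$ and $X_\theta$ lie in the same light cell with probability at most $e^{-u\theta^2/4}$. Adding (10) bounds the probability that $X$ lies in a light cell.

There are at most $e^u$ other cells. On each, $\delta$ is constant and $f$ takes values in an interval of length $\delta$. So the probability that $X$ lies in one of them and $p(Z)\delta(X)<e^{-2u}$ is at most $e^{-u}$. In the remaining case $w\le6u$. Thus
$$\mathbb P(w>6u)\le C(d\theta/u)^{5/6}+e^{-u\theta^2/4}+2e^{-u}.$$
For $v\ge1$, take $u=d^{2/3}v$ and $\theta=d^{-1/3}v^{-2/5}$. Then
$$\mathbb P\big(w>6d^{2/3}v\big)\le Cv^{-7/6}+e^{-v^{1/5}/4}+2e^{-v}.$$
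The right side is integrable over $v\ge1$, so $\mathbb Ew\le Cd^{2/3}$. ∎
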